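# A Short Proof of Almost Stationarity for the Wasserstein Convex-Concave Procedure on MMD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein Convex-Concave Procedure (WCCCP) minimizes a difference of convex functionals of a probability measure by repeatedly linearizing the concave part. Bonet, Aubin-Frankowski and Mroueh proved that, on the Maximum Mean Discrepancy (MMD) with a radial kernel, the smallest squared gradient norm among $K$ iterates is $O(1/K)$. We give a short, self-contained proof of their theorem. After continuing the two radial profiles by their tangent lines, it is enough to compare each update with one gradient step. The argument needs no strong convexity, no chain rule on the Wasserstein space and no Lipschitz estimate on the Wasserstein gradient. It also improves the constant and, for globally smooth decompositions, allows an inexact inner solver.

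## 1 Introduction

Many sampling and generative methods move a distribution towards a target by decreasing a discrepancy. The MMD is a convenient choice because its Wasserstein gradient is explicit [3]. It is generally not geodesically convex, so the convex theory of [2] does not apply, and one looks instead for iterates with a small gradient.

Difference-of-convex (DC) programming suits this situation. The Convex-Concave Procedure (CCCP) [11, 13] has well-understood rates on $\mathbb R^d$ [1, 7], and Mak and Joseph [10] applied it to the energy distance of finite point sets. On the Wasserstein space, Luu et al. [9] treated concave parts given by a potential. Bonet, Aubin-Frankowski and Mroueh [4] then introduced WCCCP for general concave parts, and proved its almost stationarity on MMD [4, Theorem 1].

Their proof goes through the length of the step. It establishes strong convexity of the decomposition [4, Proposition 8] and a Bregman descent identity [4, Proposition 2], which bound the step by the decrease of the objective [4, Proposition 5]. It then bounds the gradient by the step, using the optimality equation of the subproblem and a Lipschitz estimate for the Wasserstein gradient [4, Appendix D.2].

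**Contributions.** We bound the gradient by the decrease directly, so the length of the step never has to be estimated. The proof consists of one averaged Taylor inequality and one comparison. It gives [4, Theorem 1] in full, with the constant
$$
2(\Lambda_++\Lambda_-)\qquad\text{in place of}\qquad \frac{2(\sqrt2\Lambda_++\Lambda_-)^2}{\lambda_++\lambda_-},
$$
where $\lambda_\pm$ and $\Lambda_\pm$ are lower and upper curvature bounds for the two parts of the kernel.

The closest arguments are those of Khamaru and Wainwright [7, Proposition 1] and Lange et al. [8, Proposition 2.8] on $\mathbb R^d$, from which we take the idea of testing a surrogate at a gradient step. That idea alone does not prove the theorem, because [4] controls the kernel only on a compact set, which the gradient step may leave. Our addition is the tangent-line continuation that removes this obstacle.

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\mathcal P_2(\Omega)$ for the probability measures on $\Omega\subset\mathbb R^d$ with a finite second moment. The space $L^2(\mu)$ of square-integrable vector fields has inner product $\langle\cdot,\cdot\rangle_\mu$ and norm $\|\cdot\|_\mu$. For $v\in L^2(\mu)$, we set $\mu^v=(\mathrm{id}+v)_\#\mu$. The Wasserstein distance and gradient are $\mathrm W_2$ and $\nabla_{\mathrm W}$.

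## 2 Background

This section fixes the scheme and the objective, both from [4], and recalls the Euclidean argument.

**Wasserstein CCCP.** Let $\mathcal F=\mathcal F^+-\mathcal F^-$, up to an additive constant. At the iterate $\mu_k$, form the surrogate
$$
\Phi_k(v)=\mathcal F^+(\mu_k^v)-\mathcal F^+(\mu_k)-\langle\nabla_{\mathrm W}\mathcal F^-(\mu_k),v\rangle_{\mu_k},
$$
and update by
$$
u_k\in\operatorname*{argmin}_{v\in L^2(\mu_k)}\Phi_k(v),\qquad \mu_{k+1}=\mu_k^{u_k}.\tag{1}
$$
The map $\mathrm T_{k+1}$ of [4] is $\mathrm{id}+u_k$. As there, minimizers are assumed to exist, but we do not need them to be unique. We write $g_k=\nabla_{\mathrm W}\mathcal F(\mu_k)$.

**MMD with a radial kernel.** Let $\psi_\pm(z)=q_\pm(|z|^2)$ be convex functions on $\mathbb R^d$, and let $\nu$ be the target. Half the squared MMD is
$$
\mathcal F(\mu)=\frac12\iint(\psi_+-\psi_-)(x-y)\,\mathrm d(\mu-\nu)(x)\,\mathrm d(\mu-\nu)(y)=\mathcal F^+(\mu)-\mathcal F^-(\mu)+c(\nu).
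$$
For independent $X,X'\sim\mu$ and $Y\sim\nu$, the two parts and their gradients are
$$
\mathcal F^\pm(\mu)=\mathbb E\Big[\tfrac12\psi_\pm(X-X')+\psi_\mp(X-Y)\Big],\qquad
\nabla_{\mathrm W}\mathcal F^\pm(\mu)=\nabla\psi_\pm*\mu+\nabla\psi_\mp*\nu.\tag{2}
$$

**Testing at a gradient step.** If $f$ has an $L$-Lipschitz gradient on all of $\mathbb R^d$, then
$$
\inf f\le f\big(x-\tfrac1L\nabla f(x)\big)\le f(x)-\tfrac1{2L}|\nabla f(x)|^2 .
$$
Applied to a surrogate, this gives the rates of [7, 8]. Drori [6, Section 2] showed that the outer inequality can fail when $f$ is convex and $L$-smooth only on a convex subset, even one that contains a critical point. We will use the radial structure to avoid this failure.

## 3 Almost Stationarity for the Maximum Mean Discrepancy

We state the rate, then the two lemmas behind it, and finally a version for inexact updates. The proofs are in Appendix B, and those for this section use no outside result.

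### 3.1 Sublinear Rate

Let $\Omega$ be either $\mathbb R^d$ or a compact subset, and set $S=\sup_{x,y\in\Omega}|x-y|^2$. We take $S>0$, since there is nothing to prove when $\Omega$ is a point.

**Assumption 1.** The profiles $q_\pm$ are $C^2$ on $[0,S]$, read as $[0,\infty)$ if $\Omega=\mathbb R^d$. On this interval,
$$
2q_\pm'(s)\in[\lambda_\pm,\Lambda_\pm]\qquad\text{and}\qquad 2q_\pm'(s)+4sq_\pm''(s)\in[\lambda_\pm,\Lambda_\pm],\tag{3}
$$
where $0\le\lambda_\pm\le\Lambda_\pm<\infty$ and $L:=\Lambda_++\Lambda_->0$.

We make two conventions of [4] explicit. First, the endpoint $S_*$ is printed there without the square, but $q_\pm$ is evaluated at squared distances, so the squared diameter is meant. Second, the gradient formula (2) presupposes that $\nabla\psi_\pm$ exists on $\Omega-\Omega$, so $q_\pm'(S)$ is a two-sided derivative when $S<\infty$. Remark 1 covers the alternative reading in which the profiles are given only on $[0,S]$.

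**Theorem 1 (Almost stationarity).** *Under Assumption 1, suppose that $\nu$ and the iterates (1) belong to $\mathcal P_2(\Omega)$. Then, for all $K\ge1$,*
$$
\min_{0\le k\le K-1}\|\nabla_{\mathrm W}\mathcal F(\mu_k)\|_{\mu_k}^2\le 2(\Lambda_++\Lambda_-)\,\frac{\mathcal F(\mu_0)-\mathcal F(\mu_K)}{K}.\tag{4}
$$
*In particular, if $\lambda_++\lambda_->0$,*
$$
\min_{0\le k\le K-1}\|\nabla_{\mathrm W}\mathcal F(\mu_k)\|_{\mu_k}^2\le \frac{2(\sqrt2\Lambda_++\Lambda_-)^2}{\lambda_++\lambda_-}\,\frac{\mathcal F(\mu_0)-\mathcal F(\mu_K)}{K}.\tag{5}
$$

For compact convex $\Omega$, the bound (5) is [4, Theorem 1]. For $\Omega=\mathbb R^d$, it is the remaining stationarity statement of [4, Proposition 9]. Table 1 compares the two constants.

| Kernel | $q_+(s)$ | $q_-(s)$ | Constant in (5) | Constant in (4) |
|---|---|---|---|---|
| Smoothed Riesz | $0$ | $\sqrt{\varepsilon+s}$ | $2(\varepsilon+S)^{3/2}/\varepsilon^2$ | $2/\sqrt\varepsilon$ |
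| Gaussian (Jordan) | $e^{-s/(2h)}+s/(2h)$ | $s/(2h)$ | $\approx 18.5/h$ | $\approx 4.9/h$ |

*Table 1: Constants computed from the curvature bounds in [4, Table 1]. For the smoothed Riesz kernel, (4) is independent of the diameter and also applies on $\mathbb R^d$.*

The factor $2$ in (4) cannot be lowered. For $q_+=0$ and $q_-(s)=s/2$, we have $L=1$ and $\mathcal F(\mu)=\frac12|m_\mu-m_\nu|^2$, where $m_\mu$ is the mean of $\mu$. Then $g_0=m_{\mu_0}-m_\nu$, $u_0=-g_0$ and $\mathcal F(\mu_1)=0$, so equality holds at $K=1$.

### 3.2 Comparison with a Gradient Step

**Continuing the profiles.** Define
$$
\tilde q_\pm(s)=\begin{cases}q_\pm(s),& s\le S,\\ q_\pm(S)+q_\pm'(S)(s-S),& s>S.\end{cases}
$$
Beyond $S$, both expressions in (3) equal $2q_\pm'(S)$, so the same bounds hold for $\tilde q_\pm$ there. Let $\tilde\psi_\pm$, $\tilde{\mathcal F}^\pm$ and $\tilde\Phi_k$ be built from $\tilde q_\pm$, keeping the original iterates $\mu_k$. Nothing changes if $\Omega=\mathbb R^d$. In all cases, (2) shows that
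$$
\tilde{\mathcal F}^\pm(\mu)=\mathcal F^\pm(\mu)\quad\text{and}\quad \nabla_{\mathrm W}\tilde{\mathcal F}^\pm(\mu)=\nabla_{\mathrm W}\mathcal F^\pm(\mu)\ \text{ on }\Omega,\qquad\text{for all }\mu\in\mathcal P_2(\Omega).\tag{6}
$$

Both lemmas below assume the hypotheses of Theorem 1. The first says that the continued functionals satisfy Taylor bounds everywhere.

**Lemma 1 (Taylor bounds).** *Let $Z,V$ be square-integrable random vectors in $\mathbb R^d$, with $Z\sim\rho$ and $Z+V\sim\sigma$. Then*
$$
0\le\tilde{\mathcal F}^\pm(\sigma)-\tilde{\mathcal F}^\pm(\rho)-\mathbb E\big\langle\nabla_{\mathrm W}\tilde{\mathcal F}^\pm(\rho)(Z),V\big\rangle\le\frac L2\,\mathbb E|V|^2 .
$$

The second says that the update does at least as well as the gradient step, even when the latter is scored with the continued kernel.

**Lemma 2 (Comparison).** *For all $k\ge0$, $\ \Phi_k(u_k)\le\tilde\Phi_k(-g_k/L)$.*

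**Descent inequality.** Theorem 1 follows by summing the chain
$$
\boxed{\ \mathcal F(\mu_{k+1})-\mathcal F(\mu_k)\ \le\ \Phi_k(u_k)\ \le\ \tilde\Phi_k(-g_k/L)\ \le\ -\frac{\|g_k\|_{\mu_k}^2}{2L}.\ }\tag{7}
$$
Its three steps are the lower bound of Lemma 1, Lemma 2, and the upper bound of Lemma 1.

### 3.3 Inexact Updates

In [4, Section 3.3], the subproblem (1) is solved approximately by the iteration
$$
v^0=0,\qquad v^{\ell+1}=v^\ell-\tau G_k(v^\ell),\qquad
G_k(v):=\nabla_{\mathrm W}\mathcal F^+(\mu_k^v)\circ(\mathrm{id}+v)-\nabla_{\mathrm W}\mathcal F^-(\mu_k).\tag{8}
$$
The effect of this approximation is left open there. The chain (7) only asks the update to match one gradient step, so the same proof applies.

**Corollary 1.** *Let Assumption 1 hold with $\Omega=\mathbb R^d$, let $\mu_0,\nu\in\mathcal P_2(\mathbb R^d)$, and let $0<\tau\le1/L$. Replace $u_k$ in (1) by $v^M$, for any $M\ge1$. Then (4) holds with the constant $2/\tau$.*

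This includes the Jordan decomposition of the Gaussian kernel with $h=10$ and $\tau=0.1$, the values reported in [4, Section 5].

## 4 General DC Decompositions

The stationarity result of [4] has an abstract companion, [4, Proposition 5]. Theorem 1 no longer depends on it, but we include it so that both statements are covered. Its proof is the classical DC argument of [11] (see also [1, Theorem 1.2]), which [4] follows as well.

A functional $\mathcal G:\mathcal P_2(\mathbb R^d)\to\mathbb R$ is *$\alpha$-totally convex* if $v\mapsto\mathcal G(\mu^v)$ is $\alpha$-strongly convex on $L^2(\mu)$ for every $\mu$. In this section only, we use the chain rule [5, Proposition 1]: if $\mathcal G$ is Wasserstein differentiable, then $v\mapsto\mathcal G(\mu^v)$ is Fréchet differentiable, with gradient $\nabla_{\mathrm W}\mathcal G(\mu^v)\circ(\mathrm{id}+v)$.

**Proposition 1.** *Let $\mathcal F^\pm$ be $\alpha^\pm$-totally convex, with $\alpha^\pm\ge0$ and $\alpha:=\alpha^++\alpha^->0$, and let $\mathcal F^-$ be Wasserstein differentiable. Then the iterates (1) satisfy, for all $K\ge1$,*
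$$
\min_{k<K}\mathrm W_2^2(\mu_k,\mu_{k+1})\le\min_{k<K}\|u_k\|_{\mu_k}^2\le\frac2\alpha\,\frac{\mathcal F(\mu_0)-\mathcal F(\mu_K)}K .
$$
*Suppose also that $\mathcal F^+$ is Wasserstein differentiable and that, for all $k$,*
$$
\|\nabla_{\mathrm W}\mathcal F^+(\mu_{k+1})\circ(\mathrm{id}+u_k)-\nabla_{\mathrm W}\mathcal F^+(\mu_k)\|_{\mu_k}\le\beta\|u_k\|_{\mu_k}.\tag{9}
$$
*Then $\displaystyle\min_{k<K}\|g_k\|_{\mu_k}^2\le\frac{2\beta^2}{\alpha}\,\frac{\mathcal F(\mu_0)-\mathcal F(\mu_K)}K$.*

## 5 Conclusion

On MMD with a radial kernel, each WCCCP update decreases the objective by at least $\|g_k\|_{\mu_k}^2/(2L)$, the amount usually guaranteed for a gradient step of size $1/L$. This accounts for the sublinear rate and shows that it depends only on the upper curvature bounds. It does not explain why some decompositions reach better critical points than gradient descent in the experiments of [4].

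# Appendix

Appendix A describes the scope of the results, and Appendix B proves them.

## A Limitations

As in [4], the existence of the iterates and their confinement to $\Omega$ are hypotheses. Corollary 1 needs curvature bounds on all of $\mathbb R^d$ and does not cover momentum. For Proposition 1 we claim no new argument: condition (9) says nothing about the direction $-g_k$, so the comparison (7) is not available there.

## B Proofs

### B.1 Proof of Lemma 1

Writing measures as laws of random vectors is Lions' lifting (see, e.g., [12, Section 2.3]). The radial second derivative and the variance identity below are standard, and also appear in [4].

Fix a sign and omit it. Let $z,\delta\in\mathbb R^d$ with $\delta\ne0$, and put $\varphi(t)=\tilde\psi(z+t\delta)$ and $s=|z+t\delta|^2$. The function $\varphi$ is $C^1$. Except at the at most two values of $t$ where $s=S$,
$$
\varphi''(t)=2\tilde q'(s)|\delta|^2+4\tilde q''(s)\langle z+t\delta,\delta\rangle^2 .
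$$
Since $0\le\langle z+t\delta,\delta\rangle^2\le s|\delta|^2$, the ratio $\varphi''(t)/|\delta|^2$ lies between $2\tilde q'(s)$ and $2\tilde q'(s)+4s\tilde q''(s)$, hence in $[0,\Lambda]$. Integrating twice gives
$$
0\le\tilde\psi_\pm(z+\delta)-\tilde\psi_\pm(z)-\langle\nabla\tilde\psi_\pm(z),\delta\rangle\le\frac{\Lambda_\pm}2|\delta|^2.\tag{10}
$$
Moreover $|\nabla\tilde\psi_\pm(z)|=2\tilde q_\pm'(|z|^2)|z|\le\Lambda_\pm|z|$, so all expectations below are finite.

Let $(Z',V')$ be an independent copy of $(Z,V)$, and let $Y\sim\nu$ be independent of both. Take one half of (10) for $\tilde\psi_\pm$ at $(z,\delta)=(Z-Z',V-V')$, add (10) for $\tilde\psi_\mp$ at $(z,\delta)=(Z-Y,V)$, and take expectations.

By (2), the function values add up to $\tilde{\mathcal F}^\pm(\sigma)-\tilde{\mathcal F}^\pm(\rho)$. Since $\nabla\tilde\psi_\pm$ is odd, exchanging the two copies shows that $-V'$ contributes as much as $V$ to the linear terms. These therefore add up to
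$$
\mathbb E\big\langle\nabla\tilde\psi_\pm(Z-Z')+\nabla\tilde\psi_\mp(Z-Y),V\big\rangle=\mathbb E\big\langle\nabla_{\mathrm W}\tilde{\mathcal F}^\pm(\rho)(Z),V\big\rangle .
$$
Finally, $\mathbb E|V-V'|^2=2\mathbb E|V|^2-2|\mathbb EV|^2$, so the right-hand sides add up to
$$
\frac{\Lambda_\pm}4\mathbb E|V-V'|^2+\frac{\Lambda_\mp}2\mathbb E|V|^2\le\frac L2\,\mathbb E|V|^2. \qquad\square
$$

### B.2 Proof of Lemma 2

If $\Omega=\mathbb R^d$, the claim holds by the definition of $u_k$. Let $\Omega$ be compact, omit the index $k$, and set $w=-g/L$ and $v_t=(1-t)u+tw$ for $0<t\le1$.

For $\mu$-almost every $x$, both $x$ and $x+u(x)$ lie in $\Omega$. Also $g$ is bounded on $\Omega$ by (2). Hence $|w-u|\le C$ almost everywhere for some constant $C$, and $x+v_t(x)$ is within distance $Ct$ of $\Omega$.

It follows that $\Phi(v_t)$ evaluates $q_\pm$ only on $[0,(\sqrt S+2Ct)^2]=[0,S+O(t)]$. On this interval, $\sup|q_\pm-\tilde q_\pm|=o(t)$ by the definition of the derivative at $S$. The linear terms of $\Phi$ and $\tilde\Phi$ agree by (6), so $\Phi(v_t)=\tilde\Phi(v_t)+o(t)$.

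The function $\tilde\Phi$ is convex because $\tilde\psi_\pm$ are convex by (10), and $\tilde\Phi(u)=\Phi(u)$ by (6). Since $u$ minimizes $\Phi$,
$$
\Phi(u)\le\Phi(v_t)=\tilde\Phi(v_t)+o(t)\le(1-t)\Phi(u)+t\,\tilde\Phi(w)+o(t).
$$
Subtract $(1-t)\Phi(u)$, divide by $t$, and let $t\downarrow0$. $\square$

**Remark 1.** If the profiles are given only on $[0,S]$, the update can be defined by the optimality equation $G_k(u_k)=0$, with $G_k$ as in (8). This is the form used in the proof in [4], and Lemma 2 is then immediate. Indeed, let $X\sim\mu_k$, $Z=X+u_k(X)$ and $V=(w-u_k)(X)$. The lower bound of Lemma 1 and (6) give
$$
\tilde\Phi_k(w)-\Phi_k(u_k)\ge\langle G_k(u_k),w-u_k\rangle_{\mu_k}=0 .
$$

### B.3 Proof of Theorem 1

Apply Lemma 1 with $Z\sim\mu_k$, using (6) to remove the tildes at $\mu_k$ and $\mu_{k+1}$. The lower bound for $\tilde{\mathcal F}^-$, with $V=u_k(Z)$, reads
$$
\mathcal F^-(\mu_{k+1})-\mathcal F^-(\mu_k)\ge\langle\nabla_{\mathrm W}\mathcal F^-(\mu_k),u_k\rangle_{\mu_k}.
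$$
This is the first inequality of (7), and Lemma 2 is the second. The upper bound for $\tilde{\mathcal F}^+$, with $V=v(Z)$, reads
$$
\tilde\Phi_k(v)\le\langle g_k,v\rangle_{\mu_k}+\frac L2\|v\|_{\mu_k}^2\qquad\text{for all }v\in L^2(\mu_k),
$$
and $v=-g_k/L$ gives the third. Summing (7) over $k$ yields
$$
\sum_{k=0}^{K-1}\|g_k\|_{\mu_k}^2\le2L\big(\mathcal F(\mu_0)-\mathcal F(\mu_K)\big),
$$
which proves (4). Since $\lambda_++\lambda_-\le L\le\sqrt2\Lambda_++\Lambda_-$, the constant in (4) is at most the one in (5). $\square$

### B.4 Proof of Corollary 1

Here the continuation changes nothing. Let $X\sim\mu_k$ and $v\in L^2(\mu_k)$. The upper bound of Lemma 1, with $Z=X+v(X)$ and $V=-\tau G_k(v)(X)$, gives
$$
\Phi_k\big(v-\tau G_k(v)\big)-\Phi_k(v)\le-\Big(\tau-\frac{L\tau^2}2\Big)\|G_k(v)\|_{\mu_k}^2\le-\frac\tau2\|G_k(v)\|_{\mu_k}^2 .
$$
As $\Phi_k(0)=0$ and $G_k(0)=g_k$, we obtain $\Phi_k(v^M)\le\Phi_k(v^1)\le-\frac\tau2\|g_k\|_{\mu_k}^2$. The first inequality of (7) did not use the optimality of $u_k$. Therefore $\mathcal F(\mu_{k+1})-\mathcal F(\mu_k)\le-\frac\tau2\|g_k\|_{\mu_k}^2$, and we sum over $k$. $\square$

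### B.5 Proof of Proposition 1

The surrogate $\Phi_k$ is $\alpha^+$-strongly convex and vanishes at $0$. For $0<t<1$,
$$
\Phi_k(u_k)\le\Phi_k\big((1-t)u_k\big)\le(1-t)\Phi_k(u_k)-\frac{\alpha^+}2t(1-t)\|u_k\|_{\mu_k}^2 .
$$
Rearranging, dividing by $t$ and letting $t\downarrow0$ gives $\Phi_k(u_k)\le-\frac{\alpha^+}2\|u_k\|_{\mu_k}^2$. The gradient inequality for the $\alpha^-$-strongly convex map $v\mapsto\mathcal F^-(\mu_k^v)$ then yields
$$
\mathcal F(\mu_{k+1})-\mathcal F(\mu_k)\le\Phi_k(u_k)-\frac{\alpha^-}2\|u_k\|_{\mu_k}^2\le-\frac\alpha2\|u_k\|_{\mu_k}^2 .
$$
Summing over $k$ and using $\mathrm W_2(\mu_k,\mu_{k+1})\le\|u_k\|_{\mu_k}$ proves the first claim.

For the second, the chain rule gives $\nabla\Phi_k=G_k$, so $G_k(u_k)=0$. Then (9) gives $\|g_k\|_{\mu_k}=\|G_k(0)-G_k(u_k)\|_{\mu_k}\le\beta\|u_k\|_{\mu_k}$, and the first claim concludes. $\square$
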